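# Dual Acceleration for Minimax Optimization: A Short Proof via a One-Step Recursion

Claude

*Autonomous unpublished manuscript*

**Abstract.** We revisit the bilinear saddle-point problem $\min_x\max_y\ f_1(x)+f_2(x)+y^\top Bx-g_1(y)-g_2(y)$, with $f_1$ smooth and strongly convex, $g_1$ smooth and convex, and $f_2,g_2$ convex. Li and Li proved that their inexact Dual Accelerated Proximal Gradient (iDAPG) method converges at an accelerated linear rate when the smooth part of the dual objective is strongly convex. Their proof invokes a theorem of Schmidt, Le Roux, and Bach, which rests on a nonlinear recursion over the whole history of the method. We give a short, self-contained proof. A single radius controls all the iterates, and one chain of inequalities shows that it obeys a one-step linear recursion. The same recursion yields the outer and inner complexities. We also shorten the analysis of the Primal-Dual Proximal Gradient (PDPG) method, and show separately that the factor $k^2$ in the critical case of the iDAPG rate can be removed.

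**Index Terms.** Saddle-point problems, Nesterov acceleration, gradient errors, linear rates.

## I. Introduction

**Table I.** The steps in the analysis of iDAPG.

| Step | Proof in [1], including the part delegated to [2] | This paper |
|---|---|---|
| Regularity of the dual problem | Cited results on Fenchel duality | One chain of inequalities (Lemma 1) |
| Gradient errors | Unroll, solve a nonlinear recursion by a separate lemma, substitute back | One division (Lemma 2) |
| Primal iterates | A further lemma involving two consecutive dual iterates | The radius already bounds the point where the subproblem is solved |
| Inner solver | A second, cited convergence theorem | Lemma 2 with zero errors |

Our subject is the problem
$$
\min_{x\in\mathbb R^{d_x}}\max_{y\in\mathbb R^{d_y}}\ \mathcal L(x,y)=f_1(x)+f_2(x)+y^\top Bx-g_1(y)-g_2(y).\tag{P1}
$$
All four functions are convex, $f_1$ and $g_1$ are smooth, and $f_2$ and $g_2$ may take the value $+\infty$. As in [1], we suppose that $\mathcal L$ has a saddle point $(x^*,y^*)$. We take $B\ne0$, as the error condition of [1] implicitly does. Examples include linearly constrained minimization and regularized empirical risk minimization with linear predictors.

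For strongly convex $f_1$, linear rates are known under strong concavity in $y$, under a rank condition on $B$, and for affine constraints [3]–[5]. Li and Li [1] unified such conditions through strong convexity of the dual objective. Their main result (Theorem 2 below) gives the rate of iDAPG under this hypothesis, and a companion result (Theorem 3) gives its complexity.

Their proof views iDAPG as an accelerated proximal gradient method (APG) with errors and cites [2, Proposition 4], which contains the main difficulty. Written out in full, the argument has four stages:

1. Derive a perturbed inequality for a potential function and unroll it over all past iterations.
2. Bound an auxiliary sequence using a lemma on recursions $u_k^2\le S_k+\sum_{i\le k}\lambda_iu_i$.
3. Substitute this bound back to estimate the dual function values.
4. Pass from function values to dual iterates, then to extrapolated points, and then to primal iterates.

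The potential in the first stage goes back to Nesterov [6]. For exact composite APG it is used in [7, Theorem 10.42] and, recently, in [8, Lemma 3.10]. Perturbed versions for other schemes or error models appear in [9]–[11]. For iDAPG itself, the proof in [1], [2] is the only one we know. Since exact APG has a short analysis, it is natural to ask:

*Can iDAPG be analyzed with essentially no more work than exact APG?*

**We show that it can. Our contributions are the following.**

1. We prove Theorems 2 and 3 of [1] without using any result of [1] or [2]. The error is removed in the iteration where it occurs, so the unrolling in stage 1 and all of stages 2 and 3 are replaced by one division and a geometric sum. Stage 4 becomes one triangle inequality. The complete proof of the main theorem is Appendices B and C.
2. We give a short proof of Theorem 1 of [1], on PDPG, with a contraction factor at least as good. We also remove the factor $k^2$ from the main theorem. Neither result is needed for the first contribution.

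The potential we use is the classical one, as in [2]. Testing the proximal step at a convex combination of the iterate and the minimizer, and then using convexity of the linearized objective, follows Tseng [12]; the same test point appears in [2], [7]. Our simplification lies in how the errors, the primal iterates, and the inner solver are handled.

*Notations:* Norms are Euclidean, and $\|u\|_Q^2=u^\top Qu$. We write $\bar\sigma$ for the largest singular value of $B$, and $\lambda_{\min},\lambda_{\max}$ for extreme eigenvalues. We set $\operatorname{prox}_{tg}(u)=\arg\min_y\{g(y)+\frac1{2t}\|y-u\|^2\}$. Besides the usual quadratic upper and lower bounds for smooth and strongly convex functions, the main proof uses one textbook fact [7, Theorem 5.25]. A proper, lower semicontinuous, $\nu$-strongly convex function $p$ has a unique minimizer $u^*$, and
$$
p(u)\ge p(u^*)+\tfrac\nu2\|u-u^*\|^2\quad\text{for all }u.\tag{1}
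$$

## II. Linear Rate of PDPG under Assumptions 1 and 2

The following standing hypothesis is that of [1].

**Assumption 1.** The function $f_1$ is $L_x$-smooth and $\mu_x$-strongly convex with $\mu_x>0$, and $g_1$ is $L_y$-smooth and convex. The functions $f_2,g_2$ are proper, lower semicontinuous, and convex, with computable proximal maps. We write $\kappa_x=L_x/\mu_x$.

The next hypothesis is used only in this section. It is the setting of [1, Theorem 1].

**Assumption 2.** We have $f_2=0$ and $g_1(y)=\frac12y^\top Py+b^\top y$, where $P\succeq0$ and $BB^\top+tP\succ0$ for every $t>0$.

**Algorithm 1 (PDPG with zero extrapolation, as in [1, Theorem 1]).** Given $x^0,y^0$, repeat
$$
\begin{aligned}
x^{k+1}&=x^k-\alpha\big(\nabla f_1(x^k)+B^\top y^k\big),\\
y^{k+1}&=\operatorname{prox}_{\beta g_2}\big(y^k-\beta(\nabla g_1(y^k)-Bx^{k+1})\big).
\end{aligned}
$$

**Theorem 1.** *Let Assumptions 1 and 2 hold, and let*
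$$
0<\alpha<\frac1{L_x},\qquad 0<\beta\le\frac{\mu_x}{\bar\sigma^2+\mu_x\lambda_{\max}(P)}.
$$
*Put $c_x=1-\frac{\alpha\beta\bar\sigma^2}{1-\beta\lambda_{\max}(P)}$ and $c_y=\frac\alpha\beta$. Then the saddle point is unique, and for all $k\ge0$,*
$$
c_x\|x^k-x^*\|^2+c_y\|y^k-y^*\|^2\le\delta^k\big(c_x\|x^0-x^*\|^2+c_y\|y^0-y^*\|^2\big),
$$
*where $\delta=1-\min\{\alpha\mu_x,\ \alpha\beta\lambda_{\min}(BB^\top+P/\alpha)\}\in(0,1)$.*

*Proof.* See Appendix A.

**Remark 1.** The statement in [1] has $\alpha\mu_x(1-\alpha L_x)$ in place of $\alpha\mu_x$, so it follows from Theorem 1. The weights are those of [1], and for affine constraints they appear in [13]. We shorten the calculation by measuring the dual step in the metric $(I-\beta P)^{-1}$. Uniqueness follows from convergence and needs no separate lemma.

## III. Linear Rate of iDAPG under Dual Strong Convexity

Define
$$
x^*(y)=\arg\min_x\{f_1(x)+f_2(x)+y^\top Bx\},\qquad
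\psi(y)=-\min_x\{f_1(x)+f_2(x)+y^\top Bx\}.
$$
The dual objective is $\Phi=\varphi+g_2$, where $\varphi=g_1+\psi$. Let $L_\varphi=L_y+\bar\sigma^2/\mu_x$. The following facts are standard, and we prove them for completeness.

**Lemma 1.** *Under Assumption 1:*

1. *The map $x^*(\cdot)$ is $(\bar\sigma/\mu_x)$-Lipschitz.*
2. *The function $\varphi$ is differentiable with $\nabla\varphi(z)=\nabla g_1(z)-Bx^*(z)$, and for all $y,z$,*
$$\varphi(y)\le\varphi(z)+\langle\nabla\varphi(z),y-z\rangle+\tfrac{L_\varphi}2\|y-z\|^2.$$
3. *We have $x^*=x^*(y^*)$, and $y^*$ minimizes $\Phi$.*

*Proof.* See Appendix B.

When $\varphi$ is $\mu_\varphi$-strongly convex with $\mu_\varphi>0$, set
$$
\kappa_\varphi=\frac{L_\varphi}{\mu_\varphi}=\frac{\bar\sigma^2+\mu_xL_y}{\mu_x\mu_\varphi},\qquad q=\frac1{\sqrt{\kappa_\varphi}},\qquad\rho=1-q.
$$

**Algorithm 2 (iDAPG [1]).** Given $x^0$, $z^0=y^0$, and tolerances $\varepsilon_k\ge0$, repeat the following for $k=0,1,\dots$. Find $x^{k+1}$ such that
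$$
\|x^{k+1}-x^*(z^k)\|\le\varepsilon_{k+1}/\bar\sigma,\tag{2}
$$
and update
$$
\begin{aligned}
y^{k+1}&=\operatorname{prox}_{g_2/L_\varphi}\Big(z^k-\tfrac1{L_\varphi}\big(\nabla g_1(z^k)-Bx^{k+1}\big)\Big),\\
z^{k+1}&=y^{k+1}+\tfrac{1-q}{1+q}(y^{k+1}-y^k).
\end{aligned}
$$

The main theorem of [1] is the following.

**Theorem 2.** *Let Assumption 1 hold, let $\varphi$ be $\mu_\varphi$-strongly convex, and let $\varepsilon_{k+1}^2=\theta\varepsilon_k^2$ with $\theta\in(0,1)$. From any starting point, both $\|x^{k+1}-x^*\|^2$ and $\|y^k-y^*\|^2$ are*

1. *$\mathcal O(\max(\rho,\theta)^k)$ if $\theta\ne\rho$;*
2. *$\mathcal O(k^2\rho^k)$ if $\theta=\rho$.*

*Proof.* See Appendix C.

**Remark 2.** The proof constructs a ball of radius $R_k$ around $y^*$ that contains both $y^k$ and $z^k$. The gradient error at step $k$ is paired with a vector of length at most $qR_{k+1}$. Dividing the one-step inequality for $R_{k+1}^2$ by $R_{k+1}$ therefore gives
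$$
R_{k+1}\le\sqrt\rho\,R_k+\frac{2q}{\mu_\varphi}\varepsilon_{k+1}.\tag{3}
$$

The same recursion gives the iteration counts.

**Theorem 3.** *In the setting of Theorem 2, let $\Delta=\Phi(y^0)-\Phi(y^*)\in(0,\infty)$, fix $c>1$, and choose*
$$
\theta=1-\frac1{c\sqrt{\kappa_\varphi}},\qquad\eta=\sqrt\theta-\sqrt\rho,\qquad\varepsilon_1=\eta\sqrt{\mu_\varphi\Delta}.
$$
*Then $\|x^{k+1}-x^*\|^2\le\epsilon$ and $\|y^k-y^*\|^2\le\mu_x^2\epsilon/\bar\sigma^2$ whenever*
$$
k\ge c\sqrt{\kappa_\varphi}\log\frac{\mathcal C\Delta}\epsilon,\qquad
\mathcal C=\frac{8\bar\sigma^2}{\mu_x^2\mu_\varphi}+\frac{2\eta^2\mu_\varphi}{\bar\sigma^2}.\tag{4}
$$
*For every $k\ge1$, APG applied to the subproblem and started at $x^k$ attains (2) within*
$$
1+\big\lceil\sqrt{\kappa_x}\log(4\kappa_xM^2)\big\rceil\ \text{steps},\qquad M=9\Big(\frac{c\kappa_\varphi}{c-1}\Big)^{3/2}.\tag{5}
$$
*For $k=0$, the same holds with $M$ replaced by $\max\{1,\bar\sigma\|x^0-x^*(y^0)\|/\varepsilon_1\}$. Hence, as $\epsilon\to0$, the total number of inner steps is*
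$$
\tilde{\mathcal O}\Big(\sqrt{\kappa_\varphi\kappa_x}\log\frac{\mathcal C\Delta}\epsilon\Big),
$$
*where the hidden logarithm is the one in (5).*

*Proof.* See Appendix D.

**Remark 3.** This is [1, Theorem 3], with a smaller constant $\mathcal C$ than the one obtained in its proof. The condition on $\Delta$ says only that the prescribed $\varepsilon_1$ is positive and finite. The inner count in [1] covers $k\ge1$. We also count the first subproblem, whose cost depends on $x^0$ but not on $\epsilon$.

## IV. Discussions

We close with three observations.

1. With exact subproblem solutions, Theorem 2 is the classical rate of APG on the dual problem, so every proof must establish that rate. In Appendix C, the errors add one inner product and one division to the one-step analysis of the exact method.

2. The shorter argument also gives a sharper estimate. For $\rho>0$ and $\Delta<\infty$, iterating (3) from $R_0\le2\sqrt{\Delta/\mu_\varphi}$ gives
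$$
\Phi(y^k)-\Phi(y^*)\le\rho^k\Big(\sqrt{2\Delta}+q\sqrt{2/\mu_\varphi}\sum_{i=1}^k\rho^{-i/2}\varepsilon_i\Big)^2.
$$
The bound that [1] takes from [2] is the same without the factor $q\le1$. The result of [2] also allows inexact proximal maps, which iDAPG does not use and we do not treat.

3. The second case of Theorem 2 is not sharp, as the next result shows.

**Proposition 1.** *In the setting of Theorem 2, if $\theta=\rho$, then $\|x^{k+1}-x^*\|^2$ and $\|y^k-y^*\|^2$ are $\mathcal O(\rho^k)$.*

*Proof.* See Appendix E.

**Remark 4.** For the exact smooth method, the factor $\rho$ is known to be improvable [14]; see [15] for the worst-case asymptotic rate. Appendix E subtracts a multiple of the squared distance from the potential, a device used for the heavy ball method in [16].

## Appendix A. Proof of Theorem 1

Let $\lambda=\lambda_{\max}(P)$ and $Q=I-\beta P$. The condition on $\beta$ reads $\beta\bar\sigma^2\le\mu_x(1-\beta\lambda)$. Hence $1-\beta\lambda>0$, and
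$$
I\preceq Q^{-1}\preceq(1-\beta\lambda)^{-1}I,\qquad c_x\ge1-\alpha\mu_x>0.
$$

Any saddle point is a fixed point of PDPG. Fix one, write $\tilde x^k=x^k-x^*$ and $\tilde y^k=y^k-y^*$, and put
$$
u=\tilde x^{k+1}+\alpha B^\top\tilde y^k=\tilde x^k-\alpha\big(\nabla f_1(x^k)-\nabla f_1(x^*)\big).
$$
The function $\frac12\|\cdot\|^2-\alpha f_1$ is convex and $(1-\alpha\mu_x)$-smooth, so
$$
\|u\|^2\le(1-\alpha\mu_x)^2\|\tilde x^k\|^2\le\delta c_x\|\tilde x^k\|^2.
$$
Since the proximal map is nonexpansive and $I\preceq Q^{-1}$,
$$
\|\tilde y^{k+1}\|^2\le\|Q\tilde y^k+\beta B\tilde x^{k+1}\|_{Q^{-1}}^2
\le\|\tilde y^k\|_Q^2+2\beta\langle B^\top\tilde y^k,\tilde x^{k+1}\rangle+\frac{\beta^2\bar\sigma^2}{1-\beta\lambda}\|\tilde x^{k+1}\|^2.
$$
Multiply by $c_y$ and substitute $2\alpha\langle B^\top\tilde y^k,\tilde x^{k+1}\rangle=\|u\|^2-\|\tilde x^{k+1}\|^2-\alpha^2\|B^\top\tilde y^k\|^2$. This gives
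$$
\begin{aligned}
c_x\|\tilde x^{k+1}\|^2+c_y\|\tilde y^{k+1}\|^2
&\le\|u\|^2+c_y\langle\tilde y^k,(I-\beta P-\alpha\beta BB^\top)\tilde y^k\rangle\\
&\le\delta\big(c_x\|\tilde x^k\|^2+c_y\|\tilde y^k\|^2\big).
\end{aligned}
$$
We have $\delta\ge1-\alpha\mu_x>0$, and $\delta<1$ by Assumption 2. The iterates thus converge to every saddle point, so there is only one. ∎

## Appendix B. Proof of Lemma 1

Let $d=x^*(y)-x^*(z)$. Apply (1) to the subproblem at $z$, evaluated at $x^*(y)$:
$$
\psi(y)-\psi(z)+(y-z)^\top Bx^*(y)\le-\tfrac{\mu_x}2\|d\|^2.
$$
This inequality and its copy with $y$ and $z$ exchanged give
$$
\frac{\mu_x}2\|d\|^2\le\psi(y)-\psi(z)+(y-z)^\top Bx^*(z)\le\bar\sigma\|y-z\|\|d\|-\frac{\mu_x}2\|d\|^2\le\frac{\bar\sigma^2}{2\mu_x}\|y-z\|^2.
$$
Comparing the first and third expressions proves 1). The second expression lies between $0$ and the fourth, so $\nabla\psi(z)=-Bx^*(z)$. Adding the quadratic upper bound for $g_1$ proves 2).

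Finally, the saddle-point inequalities give $x^*=x^*(y^*)$ and, for $y\in\operatorname{dom}g_2$,
$$
\Phi(y)=-\min_x\mathcal L(x,y)\ge-\mathcal L(x^*,y)\ge-\mathcal L(x^*,y^*)=\Phi(y^*).\qquad∎
$$

## Appendix C. Proof of Theorem 2

We state the key lemma for a general composite problem, so that it also applies to the inner solver. Let $g$ be proper, lower semicontinuous, and convex. Let $h$ be differentiable, and suppose that for some $0<\mu\le L$ and all $y,z$,
$$
\tfrac\mu2\|y-z\|^2\le h(y)-h(z)-\langle\nabla h(z),y-z\rangle\le\tfrac L2\|y-z\|^2.\tag{6}
$$
Put $\kappa=L/\mu$, $q=1/\sqrt\kappa$, and $\rho=1-q$. Starting from $z^0=y^0$, consider APG with arbitrary errors $e^k$:
$$
y^{k+1}=\operatorname{prox}_{g/L}\Big(z^k-\tfrac1L\big(\nabla h(z^k)+e^k\big)\Big),\qquad z^{k+1}=y^{k+1}+\tfrac{1-q}{1+q}(y^{k+1}-y^k).\tag{7}
$$
Let $y^*$ minimize $h+g$, and let $F=\frac2\mu\big(h+g-(h+g)(y^*)\big)$. Define $v^k$ and $R_k\ge0$ by
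$$
z^k=\frac{y^k+qv^k}{1+q},\qquad R_k^2=F(y^k)+\|v^k-y^*\|^2.\tag{8}
$$
For $k\ge1$ we have $y^k\in\operatorname{dom}g$, so $R_k$ is finite.

**Lemma 2.** *Both $y^k$ and $z^k$ lie within distance $R_k$ of $y^*$. If $R_k$ is finite, then*
$$
R_{k+1}\le\sqrt\rho\,R_k+\frac{2q}\mu\|e^k\|.
$$

*Proof.* By (1), $F(y^k)\ge\|y^k-y^*\|^2$. So $y^k$ and $v^k$ lie within $R_k$ of $y^*$, and so does their convex combination $z^k$.

Let $m$ be the convex function obtained from $F$ by replacing $h(y)$ with $h(z^k)+\langle\nabla h(z^k),y-z^k\rangle$. Then (6) becomes
$$
m(y)+\|y-z^k\|^2\le F(y)\le m(y)+\kappa\|y-z^k\|^2.\tag{9}
$$
The point $y^{k+1}$ minimizes the $2\kappa$-strongly convex function $m(y)+\kappa\|y-z^k\|^2+\frac2\mu\langle e^k,y\rangle$. By (1) and the upper bound in (9), every $w$ satisfies
$$
F(y^{k+1})+\kappa\|y^{k+1}-w\|^2\le m(w)+\kappa\|z^k-w\|^2+\tfrac2\mu\langle e^k,w-y^{k+1}\rangle.\tag{10}
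$$

Take $w=\rho y^k+qy^*$. The momentum rule reads $(1+q)z^{k+1}=2y^{k+1}-\rho y^k$, which by (8) means $y^{k+1}=\rho y^k+qv^{k+1}$. Also, (8) gives $(1-q^2)z^k=\rho(y^k+qv^k)$. Therefore
$$
y^{k+1}-w=q(v^{k+1}-y^*),\qquad z^k-w=q\big[\rho(v^k-y^*)+q(z^k-y^*)\big].\tag{11}
$$
Since $\kappa q^2=1$, the left side of (10) is $R_{k+1}^2$. The last term of (10) is at most $\xi R_{k+1}$, where $\xi=\frac{2q}\mu\|e^k\|$. Convexity of $m$ and of $\|\cdot\|^2$, with weights $\rho+q=1$, now gives
$$
\begin{aligned}
R_{k+1}^2&\le\rho\big[m(y^k)+\|v^k-y^*\|^2\big]+q\big[m(y^*)+\|z^k-y^*\|^2\big]+\xi R_{k+1}\\
&\le\rho R_k^2+\xi R_{k+1}.
\end{aligned}
$$
Here the lower bound in (9) shows that the first bracket is at most $R_k^2$ and the second is at most $F(y^*)=0$.

If $R_{k+1}\le\sqrt\rho R_k$, the claim holds. Otherwise $\rho R_k^2\le\sqrt\rho R_kR_{k+1}$, and we divide by $R_{k+1}$. ∎

*Proof of Theorem 2.* By Lemma 1, iDAPG is (7) with $(h,g,\mu,L)=(\varphi,g_2,\mu_\varphi,L_\varphi)$ and $e^k=B(x^*(z^k)-x^{k+1})$. By (2), $\|e^k\|\le\varepsilon_{k+1}=\varepsilon_1\theta^{k/2}$. Lemma 2 gives (3) for $k\ge1$, so
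$$
R_k\le\rho^{(k-1)/2}R_1+\frac{2q\varepsilon_1}{\mu_\varphi}\sum_{i=1}^{k-1}\rho^{(k-1-i)/2}\theta^{i/2},
$$
with the convention $0^0=1$. The geometric sum is at most $\max(\rho,\theta)^{k/2}/|\sqrt\theta-\sqrt\rho|$ if $\theta\ne\rho$, and it equals $(k-1)\rho^{(k-1)/2}$ if $\theta=\rho$.

Thus $R_k^2$ has the asserted rates. So do $\|y^k-y^*\|^2$ and $\|z^k-y^*\|^2$, by Lemma 2. The primal rates follow from (2) and Lemma 1, which give
$$
\|x^{k+1}-x^*\|\le\frac{\varepsilon_{k+1}}{\bar\sigma}+\frac{\bar\sigma}{\mu_x}\|z^k-y^*\|.\qquad∎\tag{12}
$$

## Appendix D. Proof of Theorem 3

*Outer iterations.* Let $r=2\sqrt{\Delta/\mu_\varphi}$, so that $\varepsilon_{k+1}=\frac12\eta\mu_\varphi r\theta^{k/2}$. Since $v^0=y^0$, we have $R_0^2\le2F(y^0)=r^2$. Because $\sqrt\rho+q\eta\le\sqrt\theta$, induction in (3) gives
$$
R_k\le r\theta^{k/2}=\frac{2\varepsilon_{k+1}}{\eta\mu_\varphi}\qquad(k\ge0).\tag{13}
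$$
By (12) and (13), both $\|x^{k+1}-x^*\|^2$ and $\frac{\bar\sigma^2}{\mu_x^2}\|y^k-y^*\|^2$ are at most
$$
2\Big(\frac{\varepsilon_1^2}{\bar\sigma^2}+\frac{\bar\sigma^2r^2}{\mu_x^2}\Big)\theta^k=\mathcal C\Delta\,\theta^k\le\mathcal C\Delta\exp\Big(-\frac k{c\sqrt{\kappa_\varphi}}\Big).
$$
This proves (4).

*The inner solver.* Consider (7) with zero errors, in the general notation of Appendix C. Taking $k=0$ and $w=y^*$ in (10), and using $m(y^*)\le0$, gives
$$
F(y^1)+\kappa\|y^1-y^*\|^2\le\kappa\|y^0-y^*\|^2.
$$
By (11), $q(v^1-y^*)=(y^1-y^*)-\rho(y^0-y^*)$. Hence
$$
R_1^2\le F(y^1)+2\kappa\|y^1-y^*\|^2+2\kappa\|y^0-y^*\|^2\le4\kappa\|y^0-y^*\|^2.
$$
Now take $h(x)=f_1(x)+\langle B^\top z^k,x\rangle$ and $g=f_2$. By Lemma 2, the inner iterates $u^j$ started at $u^0=x^k$ satisfy
$$
\|u^j-x^*(z^k)\|^2\le4\kappa_x\exp\Big(-\frac{j-1}{\sqrt{\kappa_x}}\Big)\|x^k-x^*(z^k)\|^2\qquad(j\ge1).\tag{14}
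$$

*Warm starts.* For $k\ge1$, (13) gives $\|z^k-z^{k-1}\|\le R_k+R_{k-1}\le4\varepsilon_k/(\eta\mu_\varphi)$. By (2) and Lemma 1,
$$
\|x^k-x^*(z^k)\|\le\frac{\varepsilon_k}{\bar\sigma}+\frac{\bar\sigma}{\mu_x}\|z^k-z^{k-1}\|
\le\frac{1+4\kappa_\varphi/\eta}{\sqrt\theta}\cdot\frac{\varepsilon_{k+1}}{\bar\sigma}\le M\frac{\varepsilon_{k+1}}{\bar\sigma}.
$$
The last step uses $\theta\ge\frac{c-1}c$ and $\eta\ge\frac{\theta-\rho}2=\frac{c-1}{2c\sqrt{\kappa_\varphi}}$. For $k=0$, the final bound holds by the definition of the replacement for $M$. Substituting into (14) proves (5), and summing over the outer iterations gives the total count. ∎

The count uses only property (14) of the inner solver. It therefore also covers the variable-momentum APG chosen in [1]. With initial momentum parameter $1$ and step size $1/L_x$, that variant has objective gap at most $\frac{L_x}2(1-1/\sqrt{\kappa_x})^{j-1}\|x^k-x^*(z^k)\|^2$ after $j$ steps [17]. This implies (14) by (1).

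## Appendix E. Proof of Proposition 1

We use the notation of Appendix C for the dual problem, with the origin moved to $y^*$. Since $\rho=\theta\in(0,1)$, we have $0<q<1$. Put $\omega=\frac{1-q}{1+q}$.

The function $H=F-\|\cdot\|^2$ is convex and nonnegative, and $H(0)=0$. For $s\in(0,1)$ and $k\ge1$, define
$$
E_k=H(y^k)+\frac s2\|y^k\|^2+\frac{\kappa-1}s\|z^k-sy^k\|^2.
$$
Take $w=sy^k$ in (10). By (9) and convexity of $H$,
$$
m(w)\le sH(y^k)+s^2\|y^k\|^2-\|z^k-w\|^2.
$$
After rearrangement, (10) becomes
$$
E_{k+1}+S_s(y^{k+1},y^k)\le sE_k+\tfrac2\mu\langle e^k,sy^k-y^{k+1}\rangle,\tag{15}
$$
where
$$
S_s(a,b)=\Big(1-\frac s2\Big)\|a\|^2+\kappa\|a-sb\|^2-\frac{s^2}2\|b\|^2-\frac{\kappa-1}s\|(1+\omega-s)a-\omega b\|^2.
$$
At $s=\rho$, the invertible substitution $\rho b=a-qv$ gives
$$
S_\rho=\frac{1+q}2\|a\|^2+\|v\|^2-\frac12\|a-qv\|^2-\frac{\|v+qa\|^2}{1+q}
=\frac{q\omega}2\|a-v\|^2+\frac{q\rho}2\|v\|^2.
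$$
So $S_\rho$ is positive definite. By continuity, we can fix $s\in(0,\rho)$ for which $S_s$ is positive definite. Then $S_s(a,b)\ge\gamma\|a-sb\|^2$ for some $\gamma>0$, and Young's inequality in (15) gives
$$
E_{k+1}\le sE_k+\frac{\|e^k\|^2}{\gamma\mu^2}\le sE_k+\frac{\varepsilon_1^2}{\gamma\mu^2}\rho^k.
$$
Since $s<\rho$, it follows that $E_k=\mathcal O(\rho^k)$. By the definition of $E_k$, both $\|y^k\|^2$ and $\|z^k\|^2$ are $\mathcal O(\rho^k)$. The primal bound follows from (12). ∎
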